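# A SHORT PROOF OF FINITE TERMINATION FOR THE LEAST-INDEX PIECEWISE-LINEAR SIMPLEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

Fourer's simplex algorithm minimizes a convex separable piecewise-linear function under linear equations, starting from a basic feasible solution. Fourer proved that, when the breakpoints are finite in number, an extension of Bland's least-index rule makes the algorithm terminate. This paper gives a shorter proof that retains all the freedom of that rule. A price vector is replaced by the nearest subgradient, whereupon the usual sign analysis reduces to a single product. Brief proofs are also given for Fourer's perturbation theorem, and for termination with infinitely many breakpoints. The latter assumes a closed objective that is infinite at limits of breakpoints, together with either an optimal solution or a positive lower bound on the slope differences.

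*Key words:* Piecewise-linear programming, simplex methods, degeneracy, Bland's rule, subgradients.

## 1. Introduction

The piecewise-linear simplex algorithm of Fourer [4] can change its basis without changing its solution, so its termination requires proof. The central result of [5], Theorem 2, establishes termination under an extension of Bland's rule [2]. The extension is considerably more permissive than the original. It may pass over several candidates to leave the basis, and it may change the slopes assigned to variables that remain.

The proof in [5] transforms the objective into a canonical form and follows the signs of the transformed slopes around a cycle. The proof below keeps Bland's device of watching the largest index that enters and leaves, but needs no transformation. It exhibits one subgradient whose product with one direction is nonpositive by the leaving rule, yet equals a single positive term.

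### Outline

The rest of this section defines the problem and the algorithm, and Section 2 describes degenerate iterations. Section 3 proves both theorems of [5], under their original numbers. Theorem 2 is the main result; it uses only the definitions and the one-line Property 1. Section 4 replaces the three termination results of [5] for infinitely many breakpoints by a single stronger one. No result of [4] or [5] is assumed.

### Piecewise-linear programs

The problem is

$$
\text{Minimize } f(x)=\sum_{k=1}^n f_k(x_k)\quad\text{subject to } Ax=b,
$$

where $A=[a_1,\dots,a_n]$ has $m$ independent rows and each $f_k:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, convex and piecewise-linear. A solution of $Ax=b$ is *feasible* if $f(x)<\infty$.

The *pieces* of $f_k$ are the maximal intervals of positive length on which it is finite and linear. Their finite endpoints are its *breakpoints*, which are finite in number until Section 4. As in [5], any variable confined to one value is eliminated beforehand, so that every $f_k$ has a piece.

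At a feasible $x$, let $c_k^-$ and $c_k^+$ be the slopes of $f_k$ to the left and right of $x_k$; they may be $-\infty$ and $+\infty$ respectively. Put

$$
D_k=\{s\in\mathbb R: c_k^-\le s\le c_k^+\},\qquad D=D_1\times\dots\times D_n .
$$

The row vectors $g\in D$ are the *subgradients* at $x$. By convexity they satisfy $f(x')\ge f(x)+g(x'-x)$ for all $x'$. Since $D$ is a box, its nearest point to any vector is found one coordinate at a time.

### Basic solutions

A *state* of the algorithm consists of a set $B$ indexing $m$ independent columns, a breakpoint $\gamma_j$ for each $j\notin B$, and a piece $I_i$, of slope $c_i$, for each $i\in B$. Its *basic solution* is determined by $Ax=b$ and $x_j=\gamma_j$ for $j\notin B$.

The state is *feasible* if $x_i\in I_i$ for all $i\in B$, in which case each $c_i$ is $c_i^-$ or $c_i^+$. A feasible state is *degenerate* if some $x_i$ is an endpoint of $I_i$.

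### The simplex algorithm

An iteration starts from a feasible state and has the following steps.

1. **Price.** Solve $\pi a_i=c_i$ for $i\in B$, and set $z=\pi A$.
2. **Test for optimality.** If $z\in D$, stop.
3. **Select an entering index** $p$ with $z_p\notin D_p$. It is nonbasic, because $z_i=c_i\in D_i$ for $i\in B$.
4. **Find the direction.** Set $v_p=1$ if $z_p>c_p^+$, and $v_p=-1$ if $z_p<c_p^-$. Set $v_j=0$ for the other nonbasic $j$, and complete $v$ so that $Av=0$. Let $I_p$ be the piece into which $v$ moves $x_p$. Its slope $c_p$ is the point of $D_p$ nearest to $z_p$.
5. **Test for unboundedness.** If $I_k$ is unbounded in the direction of $v_k$ whenever $v_k\ne0$, stop.
6. **Move.** Either pass to a feasible state whose solution $x+\theta v$, $\theta>0$, has a lower objective value (a *nondegenerate iteration*), or make a *degenerate iteration* as defined in Section 2.

Step (6) stands for steps (6)–(8) of [5], and includes the long steps across several breakpoints that are allowed there. The vector called $y_B$ in [5] is $-v_B$.

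Both stopping tests are valid. In step (2), $f(x')\ge f(x)+z(x'-x)=f(x)$ whenever $Ax'=b$. In step (5), since $zv=\pi Av=0$, the objective changes along the entire ray at the rate

$$
d=\sum_{k\in B\cup\{p\}}c_kv_k=(c_p-z_p)v_p<0. \tag{1.1}
$$

## 2. Degeneracy

### Degenerate iterations

A basic index $q$ is *blocking* if $x_q$ is an endpoint of $I_q$ and $v_q$ points out of $I_q$. Equivalently, $c_q^-<c_q^+$ and

$$
\text{either}\quad c_q=c_q^-,\ v_q>0,\qquad\text{or}\quad c_q=c_q^+,\ v_q<0. \tag{2.1}
$$

Thus $v_q$ points from the endpoint $c_q$ into the interval $D_q$.

A degenerate iteration leaves $x$ unchanged and passes to a feasible state in which $p$ replaces a blocking index $q$. If no index is blocking, a nondegenerate iteration is available: by (1.1), it suffices to increase $\theta$ until some variable reaches the end of its piece.

### Partly corrected reduced costs

For $v_k\neq0$, let $s_k$ be the slope that $x_k$ actually meets, namely $c_k^+$ if $v_k>0$ and $c_k^-$ if $v_k<0$. In particular $s_p=c_p$. Correcting in (1.1) only the basic slopes numbered below $q$ gives

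$$
d(q)=s_pv_p+\sum_{i\in B,\ i<q}s_iv_i+\sum_{i\in B,\ i\ge q}c_iv_i , \tag{2.2}
$$

where terms with $v_i=0$ are omitted and the value $+\infty$ is allowed. In the notation of [5, (3.11) and (3.13)], this is $d^+_{Np:Bq}(\delta)$ when $v_p=1$, and $-d^-_{Np:Bq}(\delta)$ when $v_p=-1$.

**Property 1.** *If $g\in D$ and $g_i=c_i$ for all basic $i\ge q$, then $gv\le d(q)$.*

**Proof.** Since $c_k^-\le g_k\le c_k^+$, the inequality $g_kv_k\le s_kv_k$ holds whenever $v_k\ne0$. □

## 3. Prevention of cycling

Cycling can be excluded by moving the right-hand side or by restricting the choice of indices. The two arguments below are independent.

### Perturbation

The perturbation is the classical one of Charnes [3]. For independent vectors $w_1,\dots,w_m$, let $(P_\varepsilon)$ be the program with right-hand side

$$
b(\varepsilon)=b+\varepsilon w_1+\dots+\varepsilon^m w_m .
$$

The proof in [5] shows that the ratios in each iteration keep their order as $\varepsilon\to0$. That step can be avoided by considering all states at once.

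**Theorem 1.** *Let the breakpoints be finite in number, and let a feasible state for $(P_0)$ be given. Then $w_1,\dots,w_m$ can be chosen so that, for all small $\varepsilon>0$, this state is feasible for $(P_\varepsilon)$, and every run from it on $(P_\varepsilon)$ stops at a state that is optimal for $(P_0)$ or shows $(P_0)$ to be unbounded.*

**Proof.** Take the vectors $\pm a_i$, $i\in B$, with each sign pointing from $x_i$ into $I_i$. The given state then remains feasible for small $\varepsilon$.

Each state is feasible on a closed set of right-hand sides, and can be degenerate only on finitely many hyperplanes. Along the curve $b(\varepsilon)$, the equation of a hyperplane becomes a nonconstant polynomial, which has finitely many roots. There are finitely many states. Hence, for all small $\varepsilon>0$, every state feasible for $(P_\varepsilon)$ is nondegenerate for $(P_\varepsilon)$ and feasible for $(P_0)$.

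Every iteration therefore lowers the objective, no state recurs, and the run stops. At a feasible state, tests (2) and (5) do not depend on the right-hand side. So the final state passes the same test for $(P_0)$. □

### The least-index rule

Rule I of [5], given there by (3.8), (3.11) and (3.12), is as follows.

- **(a)** The entering index $p$ is the smallest for which $z_p\notin D_p$.
- **(b)** In a degenerate iteration, the leaving index is any blocking $q$ with $d(q)\le0$.
- **(c)** After a degenerate iteration, $p$ has the slope $c_p$ of step (4), and the other basic indices above $q$ keep their slopes. Those below $q$ may be assigned any piece containing their current value.

The rule can always be followed, since the smallest blocking index, if there is one, has $d(q)=d<0$. In [5], criterion (b) is invoked when $v$ is not a direction of descent. Here it may be used whether or not descent is possible.

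**Theorem 2.** *If the breakpoints are finite in number, then every run that starts from a feasible state and obeys (a)–(c) stops after finitely many iterations.*

**Proof.** Suppose a run is infinite. There are finitely many basic solutions, and nondegenerate iterations lower $f$. So eventually all iterations are degenerate, and $x$ and $D$ are fixed. Let $r$ be the largest index that enters infinitely often, and go far enough that no larger index enters or leaves again.

Take $z$ from an iteration at which $r$ enters, and **let $g$ be the point of $D$ nearest to $z$**. Take $v$ and the slopes $c_i$ from the next iteration at which $r$ leaves.

When $r$ entered, it received the slope $g_r$, and each basic $i>r$ had the slope $z_i=g_i$. Only indices below $r$ have left in the meantime, so by (c) these slopes are unchanged. Property 1 and (b) give

$$
gv\le d(r)\le0 .
$$

On the other hand, $g_k=z_k$ for all $k<r$ by (a), and for all basic $k>r$ as just noted. A nonbasic $k>r$ does not enter, so it has $v_k=0$. Since $zv=\pi Av=0$,

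$$
gv=(g-z)v=(g_r-z_r)\,v_r .
$$

Both factors point from the endpoint $g_r=c_r$ into $D_r$: the first because $z_r$ lies outside $D_r$ beyond that endpoint, and the second by (2.1). Hence $gv>0$, a contradiction. □

The choice of $r$, and the use of orthogonality between two iterations, are due to Bland [2] and are also the basis of Fourer's proof. The simplification lies in the choice of $g$. In [5], a canonical objective is constructed, its reduced costs and leaving test are shown to agree with the original ones, and its slopes are tabulated. Four classes of variables are then followed through the cycle, and two sums are signed term by term. The vector $g-z$ is the shortest subgradient of that canonical objective, but none of this apparatus is needed to use it. The leaving test applies to $g$ as it stands, and $g-z$ and $v$ have only one nonzero coordinate in common.

## 4. Finiteness

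Now let each $f_k$ have possibly infinitely many breakpoints. Following [5, Section 5], assume that $f_k=+\infty$ at every finite limit point of its breakpoints. Only finitely many breakpoints then lie near any feasible value, and an iteration is defined as before.

The proof of Theorem 2 used finiteness only to limit the number of basic solutions visited. That number can be controlled by a standard recession argument [7, Section 8], given here in full.

**Theorem 3.** *Let each $f_k$ be closed, and infinite at all finite limit points of its breakpoints. Suppose that either*

1. *the program has an optimal solution, or*
2. *the differences between consecutive slopes have a positive lower bound.*

*Then for every real $\alpha$, the set $L=\{x:Ax=b,\ f(x)\le\alpha\}$ contains finitely many basic solutions. Consequently every run makes finitely many nondegenerate iterations, and every run obeying (a)–(c) stops.*

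**Proof.** The set $L$ is closed and convex. Suppose it contains distinct basic solutions $x^1,x^2,\dots$; they may be taken to share the same $B$. Some nonbasic coordinate then runs through infinitely many breakpoints. If the sequence were bounded, $L$ would contain a point with that coordinate at a limit of breakpoints, where $f$ is infinite.

So along a subsequence $\|x^t\|\to\infty$ and $x^t/\|x^t\|\to u$, where $Au=0$ and $u\ne0$. The basic columns are independent, so $u_j\neq0$ for some $j\notin B$. The breakpoints $x_j^t$ tend to infinity in the direction of $u_j$.

Fix any $x\in L$ and $\theta\geq 0$, and put $\lambda_t=\theta/\|x^t\|$. Then

$$
x+\theta u=\lim_t\,\bigl((1-\lambda_t)x+\lambda_tx^t\bigr)\in L .
$$

The convex function $\varphi(\theta)=f(x+\theta u)$ is thus bounded above on $[0,\infty)$, and can have no positive slope. Yet the ray crosses infinitely many breakpoints of $f_j$. At each, the slope of $\varphi$ rises by at least $|u_j|$ times the slope difference there.

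In case 1, take $x$ optimal. The initial slope is then nonnegative, and the first crossing makes it positive. In case 2, the rises have an infinite sum, and again the slope becomes positive. Both cases are contradictory.

Finally, a run never leaves the level set of its starting point, so it visits finitely many basic solutions and the proof of Theorem 2 applies. □

Theorem 3 contains Properties 12–14 of [5], in which cycling is understood to be prevented. Property 12 is case 1 with the further hypothesis that the optimal set is bounded. Property 13 assumes that each $f_k$ is closed and tends to $+\infty$ in both directions, so that the level sets are compact and case 1 applies. Property 14 is case 2 with a positive lower bound on the breakpoint differences as well, which is needed here only to make $f$ closed.

## Addendum

Several short termination proofs are known for least-index rules in linear problems, including those of Schrijver [9, Theorem 7.1], Avis and Kaluzny [1], and Grothmann [6]. They too compare the entry and exit of a largest index, and conclude from the signs of the terms in a linear equation. They treat rules that always take the smallest candidate, and so do not cover the freedom in (b) and (c).

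The description of separable convex problems by the intervals $D_k$ is standard in Rockafellar's monotropic programming [8]. The author knows of no earlier use of the nearest subgradient to prove a least-index rule finite, and of no proof of Theorem 2 at full strength other than the one in [5].
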